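# A nearly optimal global superlinear rate for degenerate convex minimax problems

Claude

*Autonomous unpublished manuscript*

**Keywords:** Minimax problem; SQP algorithm; Degeneracy; Superlinear convergence rate; Lower complexity bound

**Abstract.** An SQP-type algorithm is given for minimizing the maximum of $m$ convex functions with bounded, Lipschitz continuous Hessians. The Lagrangian is assumed to grow quadratically for one K–T multiplier. Linear independence and strict complementarity are not required. Each iteration uses one Hessian of the Lagrangian, and the relative error after $k$ iterations is at most $4\kappa(1+\sqrt{k/\Lambda})^{-k/6}$. Here $\kappa$ is the condition number, and $\Lambda$ is $\kappa(2+\ln m)$ plus a term for the variation of the Hessians. If that term is moderate, and the dimension and $m$ are large enough, the number of evaluations is optimal among deterministic methods up to a power of $\ln\Lambda$ for accuracies $\varepsilon\le 1/m$. At high accuracy it is optimal up to an absolute constant.

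## 1. Introduction

This work deals with the finite minimax problem

$$\min_{x\in R^n} f(x),\qquad f(x)=\max_{j\in I}f_j(x),\qquad I=\{1,\dots,m\}. \tag{1.1}$$

Let $f^*$ be its optimal value, $U$ the unit simplex of $R^m$, and $L(x,u)=\sum_j u_jf_j(x)$. A K–T multiplier at a solution $x^*$ is a vector $u^*\in U$ with $\nabla_xL(x^*,u^*)=0$ and $L(x^*,u^*)=f^*$.

An SQP method builds its step from values, gradients and a single matrix of second-order information. Accordingly, an *evaluation* at $(x,\lambda)\in R^n\times R^m$ will mean the computation of

$$f_j(x),\ \nabla f_j(x)\ \ (j\in I),\qquad \sum_{j\in I}\lambda_j\nabla^2f_j(x). \tag{1.2}$$

SQP methods for (1.1) go back to Han [2]. The Maratos effect is handled in [3] by a nonmonotone search. Zhu, Cai and Jian [1] handle it by a correction which costs one linear system. Their superlinear convergence theorem assumes linear independence, strict complementarity, second-order sufficiency, a nonsingular Hessian of the Lagrangian and a Dennis–Moré condition. Affine independence of the active gradients is still used in the recent local analysis [4] of strongly convex minimax problems.

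Stabilized SQP methods [5,6] dispense with linear independence. However, their region of fast convergence depends on an error-bound constant of the K–T system, which can be arbitrarily bad even for well-conditioned quadratic $f_j$. The methods of [7,8] use the Hessian of every $f_j$, which takes $m$ evaluations per iteration.

For strongly convex $f_j$ with condition number $\kappa$, the standard global rate which is insensitive to degeneracy is the linear rate $\exp(-ck/\sqrt\kappa)$ of first-order methods [9, Section 2.3]; see also [10]. Second-order acceleration for maxima of linear or least-squares functions [11,12] gives bounds polynomial in $1/\varepsilon$. These results do not say whether the data (1.2) permit a superlinear rate that is uniform over degenerate and nearly degenerate problems, or what the best such rate is.

Both questions are addressed here for convex problems. Of the regularity conditions at the solution in [1], only a quantitative form of the nonsingularity of the Lagrangian Hessian is kept. Under H 2.1 and H 2.2 below, with $\Delta\ge f(x^0)-f^*$ and $\kappa,\Lambda$ as in (2.1), our algorithm produces points $\bar x^k$ such that

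$$f(\bar x^k)-f^*\le4\kappa\Delta\left(1+\sqrt{k/\Lambda}\right)^{-k/6}\qquad\text{for every }k\ge1. \tag{1.3}$$

This takes $O(k\ln\Lambda)$ evaluations, and $O(k)$ once $k\ge\Lambda^7$. The error bound decays like $\exp(-ck^{3/2}/\sqrt\Lambda)$ for $k\le\Lambda$, and like $(\Lambda/k)^{ck}$ for $k\gg\Lambda$. It involves neither $n$ nor any linear independence or complementarity constant, and it depends on $m$ only through $\ln m$.

With $T=\ln(1/\varepsilon)\ge\ln4\kappa$, relative accuracy $\varepsilon$ is reached in a number of iterations of order

$$\Phi(\Lambda,T)=\Lambda^{1/3}T^{2/3}+\frac{T}{\ln(2+T/\Lambda)}. \tag{1.4}$$

We also prove that both terms are necessary, up to logarithms of $\Lambda$, for deterministic methods in the ranges stated in Theorem 4.5. The lower bounds hold even if function values are free, so line searches and corrections of the kind used in [1] cannot overcome them.

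The algorithm combines the exponential and proximal multiplier methods [13,14] with acceleration of the type in [9,15,16]. Its subproblem is an entropic analogue of that in [5]. As in [10], the inner iteration is analysed through the Lagrangian at the exact multiplier. The conversion of a bounded total error into a factorial rate is familiar from quasi-Newton theory for smooth problems [17,18], where the rates depend on $n$. The lower bounds build on the resisting oracle of [19] and the tridiagonal example of [9].

The main observation is that the movement of the multipliers, measured by relative entropy, sums to $O(\ln m)$ over the *whole* run. At a typical iteration $k$ the available Hessian is therefore correct up to a factor 2 and an additive error $\Lambda/k$. The method behaves as if the condition number were $\Lambda/k$.

Unlike [1], we need convexity, exact Hessians of the Lagrangian and known bounds for the problem constants. Subproblems are solved exactly, only evaluations are counted, and the convergence is R-superlinear.

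## 2. Description of the algorithm

Let $x^0$ be the starting point, and let $\Delta>0$ satisfy $\Delta\ge f(x^0)-f^*$. Two assumptions are in force.

**H 2.1.** Each $f_j$ is convex and twice differentiable, and for all $x,y\in R^n$,
$$\|\nabla^2f_j(x)\|\le b,\qquad\|\nabla^2f_j(x)-\nabla^2f_j(y)\|\le M\|x-y\|.$$

**H 2.2.** There are a solution $x^*$, a K–T multiplier $u^*$ and $a>0$ such that
$$L(x,u^*)-f^*\ge\frac a2\|x-x^*\|^2\qquad\text{whenever }L(x,u^*)-f^*\le4\Delta .$$

H 2.2 holds if all $f_j$ are $a$-strongly convex. By convexity and compactness, it also holds for some $a>0$ whenever $\nabla^2_{xx}L(x^*,u^*)$ is nonsingular for one multiplier. Put

$$\kappa=b/a\ge1,\qquad \ell=2+\ln m,\qquad\Lambda=\kappa\ell+M\sqrt{\Delta/a^3}. \tag{2.1}$$

These numbers do not change when all $f_j$ are divided by $a$, so from now on $a=1$ and $b=\kappa$. The letters $C,c$ denote positive absolute constants. We write $\mathbf 1=(1,\dots,1)^{\mathrm T}$ and $\|v\|_W^2=v^{\mathrm T}Wv$.

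For $u,\lambda\in U$ with $\lambda>0$, let $KL(u,\lambda)=\sum_ju_j\ln(u_j/\lambda_j)$. We use the Pinsker and Hellinger inequalities

$$KL(u,\lambda)\ge\tfrac12\|u-\lambda\|_1^2,\qquad KL(u,\lambda)\ge\sum_j\left(\sqrt{u_j}-\sqrt{\lambda_j}\right)^2. \tag{2.2}$$

For $v\in R^m$ and $\tau>0$, the function $\psi(u)=u^{\mathrm T}v-\tau KL(u,\lambda)$ is maximized over $U$ at the point $u'$ with $u'_j\propto\lambda_j\exp(v_j/\tau)$, and

$$\psi(u)=\psi(u')-\tau KL(u,u')\qquad(u\in U). \tag{2.3}$$

The parameters are $\tau_0=\Delta/\ell$ and, for $k\ge1$,

$$q_k=\left(1+\sqrt{k/\Lambda}\right)^{-1/4},\qquad\theta_k=1-q_k^2,\qquad\sigma_k=\frac{q_k^2}{2\theta_k^2},\qquad\tau_k=q_k\tau_{k-1}.$$

Iteration $k$ approximately minimizes $P_k(x)=\max_{u\in U}S_k(x,u)$, where

$$S_k(x,u)=L(x,u)-(1-\theta_k)L(x^k,u)+\frac{\sigma_k}2\|x-y^k\|^2-\tau_kKL(u,\lambda^k).$$

**Algorithm A.**

*Step 0. Initialization.* Set $x^1=z^1=x^0$, $\lambda^1=\mathbf 1/m$ and $k=1$.

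*Step 1. Computation of the Hessian.* Set
$$y^k=x^k+\theta_k(1-\theta_k)(z^k-x^k),\qquad H_k=\nabla^2_{xx}L(y^k,\lambda^k),\qquad p=0.$$

*Step 2. Computation of the new point.*

2.1 Set $x=y^k$. Let $W=H_k$ if $p=0$, and $W=2H_k+2^p\sigma_kI_n$ if $p\ge1$.

2.2 Repeat the following at most $n_{k,p}=\lceil2^{p+3}\ln(10^5\,4^p\ell k^7)\rceil$ times. Find the saddle point $(d,u)$ of

$$\begin{aligned}\min_{d\in R^n}\max_{u\in U}\ &\sum_{j\in I}u_j\left(f_j(x)+\nabla f_j(x)^{\mathrm T}d-(1-\theta_k)f_j(x^k)\right)\\&+\frac12d^{\mathrm T}Wd+\frac{\sigma_k}2\|x+d-y^k\|^2-\tau_kKL(u,\lambda^k),\end{aligned} \tag{2.4}$$

and replace $x$ by $x+d$. If

$$P_k(x)-S_k(x,u)+\frac{\|\nabla_xS_k(x,u)\|^2}{2\sigma_k}\le\frac{\tau_k}{100k^4}, \tag{2.5}$$

set $x^{k+1}=x$ and go to Step 3.

2.3 Increase $p$ by one and return to 2.1.

*Step 3. Updates.* Set
$$z^{k+1}=x^k+\frac{x^{k+1}-x^k}{\theta_k},\qquad\lambda^{k+1}=\arg\max_{u\in U}S_k(x^{k+1},u).$$
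Report the solution $\bar x^k$ of the QP

$$\min_x\ \max_{j\in I}\left\{f_j(x^{k+1})+\nabla f_j(x^{k+1})^{\mathrm T}(x-x^{k+1})\right\}+\frac\kappa2\|x-x^{k+1}\|^2. \tag{2.6}$$

Increase $k$ by one and return to Step 1.

Eliminating $u$ turns (2.4) into a smooth strongly convex problem with known data. Step 1 takes one evaluation, each pass of Step 2.2 takes one, and Step 3 takes none. Only Step 1 uses second derivatives.

## 3. Global convergence of the algorithm

We show that Step 2 is always completed and that (1.3) holds.

**Lemma 3.1.** *The parameters satisfy*

$$\frac1{\sigma_k}\le\min\left\{\frac k\Lambda,\,3k^{1/4}\right\},\qquad\tau_k\le\frac\Delta\ell\left(1+\sqrt{k/\Lambda}\right)^{-k/6},\qquad\sum_{k\ge1}\frac{k\tau_k}{\sigma_k}\le\frac{C\Delta}\ell .$$

*In particular, $\kappa\le k\sigma_k$.*

**Proof.** Let $s=\sqrt{k/\Lambda}$. Then $1/\sigma_k=2\theta_k^2\sqrt{1+s}$ and $\theta_k\le\min\{s/2,1\}$. The cases $s\le2$ and $s\ge2$ both give $1/\sigma_k\le s^2$. Since $1+s\le2\sqrt k$, also $1/\sigma_k\le3k^{1/4}$.

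By concavity, $\ln(1+\sqrt{i/\Lambda})\ge\sqrt{i/k}\,\ln(1+s)$ for $i\le k$. As $\sum_{i\le k}\sqrt{i/k}\ge2k/3$, the second estimate follows.

Finally, $\ln(1+s)\ge\frac12\min\{s,1\}$, so

$$\sum_k\frac{k\tau_k}{\sigma_k}\le\frac\Delta{\ell\Lambda}\sum_kk^2\left[\exp\left(-\frac{k^{3/2}}{12\sqrt\Lambda}\right)+\exp\left(-\frac k{12}\right)\right].$$

The first exponential is at most $\min\{1,C\Lambda^2k^{-6}\}$. Splitting at $k=\Lambda^{1/3}$ shows that the last sum is at most $C\Lambda$. ∎

Let $\hat x^k$ minimize $P_k$, and let $\hat u^k$ maximize $S_k(\hat x^k,\cdot)$. Then $\nabla_xS_k(\hat x^k,\hat u^k)=\nabla P_k(\hat x^k)=0$. Define

$$r_k=\|\hat x^k-y^k\|,\qquad\beta_k=KL(\hat u^k,\lambda^k),\qquad w_k=\beta_k+\frac{\sigma_kr_k^2}{4\tau_k},\qquad h_k=2\kappa\beta_k+3M\sqrt k\,r_k,$$

$$E_k=L(x^k,u^*)-f^*+\frac{q_k^2}4\|z^k-x^*\|^2,\qquad V_k=\frac{E_k}{\tau_{k-1}}+KL(u^*,\lambda^k).$$

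Within the analysis of a single iteration, the index $k$ is often omitted.

**Lemma 3.2.** *If iteration $k$ is reached, then*

$$V_k\le4\ell,\qquad\sum_{i\le k}w_i\le4\ell,\qquad\sum_{i\le k}h_i\le C\Lambda .$$

**Proof.** By H 2.2, $E_1\le\frac32\Delta$. Since $KL(u^*,\lambda^1)\le\ln m$, we have $V_1\le\frac52\ell$. Suppose inductively that $V_i\le4\ell$ for $i\le k$. Then $E_k\le4\Delta$, so H 2.2 applies at $x^k$.

Let $\delta=\delta_k=1/(10k^2)$, and let $x^+$ be any point with $P(x^+)-P(\hat x)\le\delta^2\tau$. The point $\hat x$ qualifies. So does $x^{k+1}$, because by strong convexity the left side of (2.5) is at least
$$P(x)-\min S(\cdot,u)\ge P(x)-P(\hat x).$$
Let $z^+,\lambda^+,V^+$ be the values of $z^{k+1},\lambda^{k+1},V_{k+1}$ obtained from $x^+$. Strong convexity of $P$ gives

$$\frac\sigma2\|x^+-\hat x\|^2\le\delta^2\tau. \tag{3.1}$$

By (2.3),

$$P(x^+)=L(x^+,u^*)-(1-\theta)L(x^k,u^*)+\frac\sigma2\|x^+-y\|^2+\tau KL(u^*,\lambda^+)-\tau KL(u^*,\lambda^k). \tag{3.2}$$

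Put $x^\circ=(1-\theta)x^k+\theta x^*$. Convexity and $L(x^*,\hat u)\le f^*$ give $L(x^\circ,\hat u)-(1-\theta)L(x^k,\hat u)\le\theta f^*$. Since $\hat x$ minimizes the $\sigma$-strongly convex function $S(\cdot,\hat u)$,

$$P(\hat x)\le\theta f^*+\frac\sigma2\|x^\circ-y\|^2-\frac\sigma2\|x^\circ-\hat x\|^2-\tau\beta_k. \tag{3.3}$$

We have $\sigma\theta^2=q^2/2$, $x^+-x^\circ=\theta(z^+-x^*)$ and $y-x^\circ=\theta\left((1-\theta)z^k+\theta x^k-x^*\right)$. Hence H 2.2, Young's inequality and (3.1) yield

$$\begin{aligned}\frac\sigma2\|x^\circ-y\|^2&\le(1-\theta)\frac{q^2}4\|z^k-x^*\|^2+\frac{\theta q^2}2\left(L(x^k,u^*)-f^*\right),\\\frac\sigma2\|x^\circ-\hat x\|^2&\ge(1-\delta)\frac{q^2}4\|z^+-x^*\|^2-(\delta-\delta^2)\tau,\\\frac\sigma2\|x^+-y\|^2&\ge\frac\sigma4r_k^2-\delta^2\tau .\end{aligned}$$

Insert these in (3.2) and (3.3), use $P(x^+)\le P(\hat x)+\delta^2\tau$, and note that $1-\theta+\theta q^2/2=q^2(3-q^2)/2\le q$. We obtain

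$$\begin{aligned}&L(x^+,u^*)-f^*+(1-\delta)\frac{q^2}4\|z^+-x^*\|^2+\tau KL(u^*,\lambda^+)+\tau w_k\\&\qquad\le qE_k+\tau KL(u^*,\lambda^k)+2\delta\tau .\end{aligned}$$

Divide by $\tau=q\tau_{k-1}$. As $q_{k+1}\le q_k$ and $\ell\ge2$,

$$(1-\delta_k)(V^++\ell)+w_k\le V_k+\ell .$$

The same inequality holds for all earlier iterations, and $\prod_i(1-\delta_i)\ge5/6$. Therefore

$$V^++\ell+\sum_{i\le k}w_i\le\tfrac65(V_1+\ell)<5\ell .$$

The choice $x^+=\hat x$ proves the second assertion, and the choice $x^+=x^{k+1}$ continues the induction. By the Cauchy–Schwarz inequality and Lemma 3.1,

$$\sum_{i\le k}\sqrt i\,r_i\le\Big(4\sum_{i\le k}w_i\Big)^{1/2}\Big(\sum_i\frac{i\tau_i}{\sigma_i}\Big)^{1/2}\le C\sqrt\Delta .$$

Together with $\sum_i\beta_i\le4\ell$, this proves the third assertion. ∎

Next we study Step 2. Write $\varphi=L(\cdot,\hat u)$ and $D(v,x)=\varphi(v)-\varphi(x)-\nabla\varphi(x)^{\mathrm T}(v-x)$.

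**Lemma 3.3.** *Consider a pass of Step 2.2 from $x$ to $x^+=x+d$. Put $e=x-\hat x$, $e^+=x^+-\hat x$, and*

$$B=\int_0^1\nabla^2\varphi(\hat x+te)\,dt,\qquad\rho_j=f_j(\hat x)-f_j(x)+\nabla f_j(x)^{\mathrm T}e\in\left[0,\tfrac\kappa2\|e\|^2\right].$$

*Then*

$$\|e^+\|^2_{W+\sigma I_n}+\tau\|u-\hat u\|_1^2\le(e^+)^{\mathrm T}(W-B)e+(\hat u-u)^{\mathrm T}\rho . \tag{3.4}$$

*Moreover, the left side of (2.5) at $(x^+,u)$ is at most $5\cdot4^pk^2\sigma\|d\|^2$.*

**Proof.** The formulas for the maximizers $u$ and $\hat u$ show that $\tau\ln(u_j/\hat u_j)-\nabla f_j(x)^{\mathrm T}e^++\rho_j$ does not depend on $j$. Multiply by $u_j-\hat u_j$ and sum. By (2.2),

$$\tau\|u-\hat u\|_1^2\le\left(\nabla_xL(x,u)-\nabla_xL(x,\hat u)\right)^{\mathrm T}e^++(\hat u-u)^{\mathrm T}\rho .$$

The optimality conditions for $d$ and $\hat x$ give

$$\nabla_xL(x,u)=-Wd-\sigma(x^+-y),\qquad\nabla_xL(x,\hat u)=Be-\sigma(\hat x-y).$$

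Since $d=e^+-e$, inequality (3.4) follows.

Each $f_j(x^+)$ exceeds its linearization at $x$ by an amount in $[0,\kappa\|d\|^2/2]$, and $u$ is the maximizer for the linearizations. Thus $P(x^+)-S(x^+,u)\le\kappa\|d\|^2/2$. Also $\nabla_xS(x^+,u)=(B'-W)d$ for some matrix $B'$ with $0\preceq B'\preceq\kappa I_n$, and

$$\|B'-W\|\le2\kappa+2^p\sigma\le3\cdot2^pk\sigma .$$

Adding the two contributions proves the last claim. ∎

**Lemma 3.4.** *Step 2 of iteration $k$ is completed, and the iteration uses at most $C(1+h_k/\sigma_k)\ln(\ell k)$ evaluations.*

**Proof.** Let $p\ge1$ be the least integer with $h:=2^p\sigma\ge h_k$. We show that (2.5) is met for this $p$, if it has not been met earlier.

For all $s,t\ge0$ we have $s\le2t+2(\sqrt s-\sqrt t)^2$. By (2.2), at every point $v$,

$$\nabla^2\varphi(v)\preceq2\nabla^2_{xx}L(v,\lambda^k)+2\kappa\beta_kI_n,\qquad\nabla^2_{xx}L(v,\lambda^k)\preceq2\nabla^2\varphi(v)+2\kappa\beta_kI_n .$$

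Let $\Omega$ be the ball of radius $3\sqrt k\,r_k$ about $y$. For $v\in\Omega$, the Lipschitz condition now gives $\nabla^2\varphi(v)\preceq2H_k+hI_n$ and $H_k\preceq2\nabla^2\varphi(v)+hI_n$. With $G=W+\sigma I_n$, it follows that

$$\nabla^2\varphi(v)\preceq W,\qquad G\preceq2^{p+2}\left(\nabla^2\varphi(v)+\sigma I_n\right)\qquad(v\in\Omega). \tag{3.5}$$

The condition number of $G$ is at most $1+2\kappa/(3\sigma)\le2k$.

Suppose that $\|e\|_G\le\|y-\hat x\|_G$, which is true in the first pass. Then $x\in\Omega$, so $0\preceq B\preceq W$. Also
$$(\hat u-u)^{\mathrm T}\rho\le\hat u^{\mathrm T}\rho=D(\hat x,x)\le\tfrac12\|e\|_W^2.$$
From (3.4) we get $\|e^+\|_G^2\le\frac12\|e^+\|_W^2+\|e\|_W^2$. Hence $\|e^+\|_G^2\le2\|e\|_G^2$ and $\|e^+\|\le2\sqrt k\,r_k$, so $x^+\in\Omega$ as well.

Now use in (3.4) the identities

$$D(\hat x,x)-(e^+)^{\mathrm T}Be=D(x^+,x)-D(x^+,\hat x),\qquad2(e^+)^{\mathrm T}We=\|e^+\|_W^2+\|e\|_W^2-\|d\|_W^2 .$$

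Since $D(x^+,x)\le\frac12\|d\|_W^2$ by (3.5), they give

$$\tfrac12\|e^+\|_G^2+\left[D(x^+,\hat x)+\tfrac\sigma2\|e^+\|^2\right]\le\tfrac12\|e\|_W^2 .$$

The second part of (3.5) then yields $(1+2^{-p-2})\|e^+\|_G^2\le\|e\|_G^2$. By induction this holds in every pass.

Consequently, in pass $i=0,1,\dots$ we have $\|d\|^2\le8kr_k^2\exp(-2^{-p-3}i)$. Lemma 3.2 gives $\sigma r_k^2\le16\ell\tau$. By Lemma 3.3, the left side of (2.5) is at most

$$640\cdot4^p\ell k^3\tau\exp(-2^{-p-3}i).$$

For $i=n_{k,p}-1$ this is at most $\tau/(100k^4)$, as required.

Finally, $2^p\le2+2h_k/\sigma_k\le Ck$ by Lemmas 3.1 and 3.2. Summing $n_{k,0},\dots,n_{k,p}$ gives the stated count. ∎

**Theorem 3.5.** *Under H 2.1 and H 2.2, Algorithm A is well defined, and for every $k\ge1$,*

$$\|x^{k+1}-x^*\|^2\le\frac{8\Delta}a\left(1+\sqrt{k/\Lambda}\right)^{-k/6},\qquad f(\bar x^k)-f^*\le4\kappa\Delta\left(1+\sqrt{k/\Lambda}\right)^{-k/6}.$$

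**Proof.** By Lemma 3.4 every iteration is completed. With $a=1$, Lemma 3.2 and H 2.2 give
$$\tfrac12\|x^{k+1}-x^*\|^2\le E_{k+1}\le4\ell\tau_k.$$
The objective of (2.6) is everywhere at least $f$, and at $x^*$ it is at most $f^*+\frac\kappa2\|x^{k+1}-x^*\|^2$. Both estimates now follow from Lemma 3.1. ∎

## 4. The rate of convergence

We first express the rate in terms of evaluations, and then prove that it is nearly the best possible.

**Lemma 4.1.** *Let $g_k=\kappa\sqrt{w_k}+Mr_k$. If $k\ge\max\{\Lambda,32000\}$ and $g_k\le k^{-1/3}/6$, then iteration $k$ uses at most 50 evaluations.*

**Proof.** Consider a pass with $p=0$ and $\|e\|\le r_k$. By (2.2) and H 2.1,

$$\|H_k-B\|\le\frac\kappa2\|\hat u-\lambda^k\|_1+2Mr_k\le\kappa\sqrt{w_k}+2Mr_k .$$

Furthermore,

$$(\hat u-u)^{\mathrm T}\rho\le\frac\kappa4\|u-\hat u\|_1\|e\|^2\le\tau\|u-\hat u\|_1^2+\frac{\kappa^2\|e\|^4}{64\tau}.$$

Inserting these in (3.4), and using $\|e\|\le r_k\le2\sqrt{\tau w_k/\sigma}$, we get

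$$\|e^+\|\le\left(\frac{\|H_k-B\|}\sigma+\frac{\kappa\|e\|}{8\sqrt{\sigma\tau}}\right)\|e\|\le\frac{2g_k}\sigma\|e\|\le k^{-1/12}\|e\| .$$

By induction, $\|d\|^2\le4r_k^2k^{-i/6}$ in pass $i$. The left side of (2.5) is then at most $320\ell k^{2-i/6}\tau$. Since $32000\ell\le k^2$, the test is met for $i=48$, and $n_{k,0}>49$. ∎

**Theorem 4.2.** *Under H 2.1 and H 2.2, the first $k$ iterations of Algorithm A use at most $Ck\ln\Lambda$ evaluations. If $k\ge\Lambda^7$, they use at most $Ck$ evaluations.*

**Proof.** By Lemmas 3.1 and 3.2,

$$\sum_{i\le k}\frac{h_i}{\sigma_i}\le C\min\{k,\Lambda k^{1/4}\}.$$

So Lemma 3.4 bounds the count by $Ck\ln(\ell k)$. This is at most $Ck\ln\Lambda$ when $k\le\Lambda^7$.

Lemma 3.2 also gives $\sum_ig_i^2\le C\Lambda^2$. Hence at most $C\Lambda^2k^{2/3}$ of the first $k$ iterations fail the hypotheses of Lemma 4.1. Applying Lemma 3.4 to those iterations, we find that the total count is at most

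$$50k+C\Lambda^2k^{2/3}\ln(\ell k).$$

For $k\ge\Lambda^7$ this is at most $Ck$. ∎

For the lower bounds, a *$(k,r)$-method* is any deterministic procedure which makes at most $k\ge1$ evaluations (1.2), computes the values $f_1,\dots,f_m$ at no more than $r$ further points, and returns a point $\bar x$. All of its choices may depend on earlier answers, and its computations are unrestricted. We may assume that it makes exactly $k$ evaluations. Let $\mu^1,\dots,\mu^k\in R^m$ be the weight vectors that it uses in them.

Put $K=k+1$. For orthonormal vectors $v_1,\dots,v_K$, write $\xi_t=v_t^{\mathrm T}x$ and $f_0(x)=\|x\|^2-2\gamma\xi_1$. We use functions of the form

$$f_j(x)=f_0(x)+\sum_{t=1}^kc^t_j\,Q(\xi_t,\xi_{t+1})-b_j, \tag{4.1}$$

where $Q$ is a quadratic form in two variables.

**Lemma 4.3.** *Let $n\ge r+2k+2$, and fix $\gamma$, $Q$ and $b_1,\dots,b_m$. Fix also a rule which chooses $c^t\in R^m$ from $\mu^1,\dots,\mu^t$ and $c^1,\dots,c^{t-1}$ in such a way that $c^t\perp\mu^1,\dots,\mu^t$. For every $(k,r)$-method there is a problem (4.1), with the $c^t$ chosen by this rule, on which $v_K^{\mathrm T}\bar x=0$.*

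**Proof.** When the method requests its $t$-th evaluation, choose $c^t$ by the rule. Choose $v_t$ orthogonal to $v_1,\dots,v_{t-1}$ and to all points requested so far, including the present one. When the method stops, choose $v_K$ in the same way, treating $\bar x$ as a requested point. The dimension is large enough for these choices.

It remains to see that no answer depends on later choices. At the point of the $t$-th evaluation, $\xi_i=0$ for all $i\ge t$. So the terms of (4.1) with index $i\ge t$ contribute nothing to the values or the gradients. They contribute nothing to the weighted Hessian either, because $(\mu^t)^{\mathrm T}c^i=0$. The remaining terms are already fixed.

At a point where values are requested between evaluations $t$ and $t+1$, we have $\xi_i=0$ for $i>t$. The answer therefore depends only on $v_1,\dots,v_t$ and $c^1,\dots,c^t$. ∎

**Theorem 4.4.** *Let $\kappa\ge3$ and $n\ge r+2k+2$. For every $(k,r)$-method, each of the following bounds holds on some problem with quadratic $f_j$ and $I_n\preceq\nabla^2f_j\preceq\kappa I_n$. Here $\Delta=f(0)-f^*$ may be given to the method in advance.*

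(a) *If $s\ge1$ is an integer, $m\ge(k+1)^2(2\kappa)^s$ and $g=\lceil k/s\rceil$, then*

$$f(\bar x)-f^*\ge\frac\Delta{2k+2}\left(1+5\sqrt{g/\kappa}\right)^{-4k}.$$

(b) *If $m\ge4k$, then*

$$f(\bar x)-f^*\ge\frac\Delta4(24k)^{-2k}.$$

**Proof.** We use the following fact. If a box is intersected with a subspace given by $l$ equations, then any vertex of the intersection has at most $l$ coordinates strictly between their bounds.

(a) Let $w=\kappa-2$ and $Q(\xi,\xi')=(\xi-\xi')^2/8$. All entries of $c^t$ will lie in $[-1,w]$. Since $\sum_t(\xi_t-\xi_{t+1})^2\le4\|x\|^2$, the Hessians satisfy the required bounds.

Split $\{1,\dots,k\}$ into $g$ intervals $A_1,\dots,A_g$ of at most $s$ elements. Split $I$ into sets $J_1,\dots,J_g$ of at least $K(2\kappa)^s$ elements.

For $t\in A_i$, let $J$ be the set of those $j\in J_i$ with $c^{t'}_j=w$ for all earlier $t'\in A_i$. Take for $c^t$, extended by zero, a vertex of the polytope of vectors in $[-1,w]^J$ orthogonal to the restrictions of $\mathbf 1,\mu^1,\dots,\mu^t$. At most $K$ of its entries lie strictly between $-1$ and $w$, and $\sum_{j\in J}(c^t_j+1)=|J|$. So at least $|J|/\kappa-K$ entries equal $w$. This number is at least $|J|/(2\kappa)$ whenever $|J|\ge2\kappa K$. By induction, each $J_i$ contains an index $j_i$ such that $c^t_{j_i}=w$ for all $t\in A_i$.

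Put $\alpha=w/(8g)$, and define $\phi>0$ by $2\sinh(\phi/2)=\alpha^{-1/2}$. Choose in advance

$$\xi_t^*=\cosh\left((K-t+\tfrac12)\phi\right),\qquad\gamma=\sum_{t=1}^K\xi_t^*,\qquad b_j=\frac w8\sum_{t\in A_i}(\xi_t^*-\xi_{t+1}^*)^2\quad(j\in J_i).$$

At $x^*=\sum_t\xi_t^*v_t$ we have $f_j(x^*)\le f_0(x^*)$, with equality for $j=j_1,\dots,j_g$. Let $u^*$ give weight $1/g$ to each of these indices. Then

$$L(x,u^*)=f_0(x)+\alpha\sum_{t=1}^k(\xi_t-\xi_{t+1})^2-\text{const}.$$

The numbers $\xi^*_t$ satisfy $\xi^*_{t-1}+\xi^*_{t+1}=(2+1/\alpha)\xi^*_t$, and the defining formula gives $\xi^*_{K+1}=\xi^*_K$. These are the stationarity equations of $L(\cdot,u^*)$ for $t=2,\dots,K$. The sum of all $K$ stationarity equations is the definition of $\gamma$, so the equation for $t=1$ holds too.

Thus $x^*$ minimizes $L(\cdot,u^*)$ and solves (1.1). By Lemma 4.3,

$$f(\bar x)-f^*\ge\|\bar x-x^*\|^2\ge(\xi_K^*)^2 .$$

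On the other hand, $\Delta\le-f_0(x^*)\le2K(\xi_1^*)^2$, and

$$\xi_1^*/\xi_K^*\le\exp(k\phi)\le(1+\alpha^{-1/2})^{2k}.$$

Since $1/\alpha\le24g/\kappa$, part (a) follows.

(b) Let $q=1/(24k)$, $Q(\xi,\xi')=\xi(q\xi-\xi')/4$ and $b_j=0$. Take for $c^t$ a vertex of the polytope of vectors in $[-1,1]^m$ orthogonal to $\mathbf 1,\mu^1,\dots,\mu^t,c^1,\dots,c^{t-1}$. Then $\|c^t\|^2\ge m-2k\ge m/2$, and all Hessians lie between $I_n$ and $3I_n$.

Define $\alpha_K=0$ and $\alpha_{t-1}=2q+q^2\alpha_t$, so that $0\le\alpha_t\le3q$. Put

$$\gamma=1+\frac{q\alpha_1}2,\qquad x^*=\sum_{t=1}^Kq^{t-1}v_t,\qquad u^*=\frac{\mathbf 1}m+\sum_{t=1}^k\frac{4\alpha_t}{\|c^t\|^2}\,c^t .$$

Each entry of $u^*$ is at least $(1-24kq)/m=0$, so $u^*\in U$. By orthogonality,

$$L(x,u^*)=f_0(x)+\sum_{t=1}^k\alpha_t\xi_t(q\xi_t-\xi_{t+1}).$$

The recursion for $\alpha_t$ and the choice of $\gamma$ say that its gradient vanishes at $x^*$. All $f_j(x^*)$ equal $f_0(x^*)$, so $x^*$ solves (1.1). Finally, $\Delta\le2\gamma-1\le2$, whereas Lemma 4.3 gives

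$$f(\bar x)-f^*\ge\tfrac12\|\bar x-x^*\|^2\ge\tfrac12q^{2k}.\qquad∎$$

Consider now all problems, in any dimension, which have $m$ functions and satisfy H 2.1 and H 2.2 with $b/a=\kappa$ and $M\sqrt{\Delta/a^3}\le\kappa\ln m$. Let $N(m,\kappa,\varepsilon)$ be the least number of evaluations with which a deterministic method, given these constants, guarantees $f(\bar x)-f^*\le\varepsilon\Delta$ on this class.

**Theorem 4.5.** *Let $\kappa\ge3$, $m\ge3$, $\Lambda_0=\kappa\ln m$ and $T=\ln(1/\varepsilon)$.*

(a) *If $T\ge\ln m$ and $m\ge(\kappa T)^4$, then*

$$\frac{c\,\Phi(\Lambda_0,T)}{(\ln\kappa)^{1/3}}\le N(m,\kappa,\varepsilon)\le C\,\Phi(\Lambda_0,T)\ln\Lambda_0 .$$

(b) *If $T\ge\Lambda_0^8$ and $m\ge T/\ln T$, then*

$$c\,\frac T{\ln T}\le N(m,\kappa,\varepsilon)\le C\,\frac T{\ln T}.$$

*Algorithm A attains both upper bounds.*

**Proof.** The solution $k$ of $k\ln(1+\sqrt{k/\Lambda})=T$ lies within absolute constant factors of $\Phi(\Lambda,T)$. This is seen by treating $T\le\Lambda$ and $T\ge\Lambda$ separately. Also, $\Phi$ changes by a bounded factor when either argument does, and

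$$\Phi(\Lambda/t,T)\ge c\,t^{-1/3}\Phi(\Lambda,T)\qquad(t\ge1). \tag{4.2}$$

In both cases $\Lambda_0\le\Lambda\le4\Lambda_0$ and $\ln4\kappa\le T$. By Theorem 3.5, $C\Phi(\Lambda_0,T)$ iterations suffice, so Theorem 4.2 gives the upper bound in (a). In case (b), both $\Phi(\Lambda_0,T)$ and $\Lambda^7$ are at most $CT/\ln T$, and the second statement of Theorem 4.2 applies.

For the lower bounds, suppose that $k\ge1$ evaluations suffice. In case (a) we have $\Phi(\Lambda_0,T)\le C\sqrt\kappa\,T$. There is nothing to prove if $k+1\ge m^{1/4}$, since $m^{1/4}\ge\kappa T$.

Otherwise, Theorem 4.4(a) applies with $s=\lfloor\ln m/(2\ln2\kappa)\rfloor\ge1$. As $\ln(2k+2)\le T/2$, it gives

$$T\le8k\ln\left(1+5\sqrt{g/\kappa}\right).$$

If $k\le s$, then $g=1$ and $k\ge\sqrt\kappa\,T/40$, which is enough. If $k>s$, then $g\le2k/s$, and so $k\ge c\,\Phi(s\kappa,T)$. Since $\Lambda_0/(4\ln2\kappa)\le s\kappa\le\Lambda_0$, the lower bound follows from (4.2).

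In case (b), either $k>m/4\ge T/(4\ln T)$, or Theorem 4.4(b) gives $T\le\ln4+2k\ln(24k)$. Either way, $k\ge cT/\ln T$. ∎

Some lower bound on $m$ is needed in Theorem 4.4, because $m$ evaluations determine a quadratic problem completely. The best rate outside the ranges of Theorem 4.5, and the best rate for randomized methods, are not determined here.
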